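\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,bm,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=black]{hyperref}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\T}{\top}
\newcommand{\dist}{{\rm dist}}
\newcommand{\va}{{\bm a}}\newcommand{\vb}{{\bm b}}\newcommand{\ve}{{\bm e}}
\newcommand{\vg}{{\bm g}}\newcommand{\vh}{{\bm h}}\newcommand{\vu}{{\bm u}}
\newcommand{\vv}{{\bm v}}\newcommand{\vx}{{\bm x}}\newcommand{\vz}{{\bm z}}
\newcommand{\vt}{{\bm\theta}}\newcommand{\vD}{{\bm\Delta}}\newcommand{\vxi}{{\bm\xi}}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\tm}{\tilde m}\newcommand{\cK}{\mathcal K}\newcommand{\Id}{\mathbf I}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}

\begin{document}
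\begin{frontmatter}
\title{Global Convergence of Reshaped Wirtinger Flow for Phase Retrieval with Symmetric Log-Concave Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the recovery of $\vx\in\R^n$ from $y_i=|\langle\va_i,\vx\rangle|$, $i=1,\ldots,m$, by Reshaped Wirtinger Flow (RWF), without assuming that the $\va_i$ are rotationally invariant or have independent entries. We prove that for every symmetric log-concave measurement distribution and every signal, the only local minimizers of the population amplitude loss are $\pm\vx$. This fails for centered log-concave distributions that are not symmetric, and it fails for i.i.d.\ symmetric sub-Gaussian entries. We then show that, for a well-conditioned covariance, resampled RWF reaches $\epsilon$-accuracy in $O(\log^2n+\log(1/\epsilon))$ iterations with $m=O(n\log^4n)$ measurements, from a random or any other bounded nonzero initial point. The constants deteriorate only near one explicit family of degenerate cases, which includes the cube. Discarding a fraction of the measurements at random, according to their size, removes this exception.
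\end{abstract}
\end{frontmatter}

\section{Introduction}
\subsection{Background and motivation}
In real phase retrieval one observes
\begin{equation}
y_i=|\langle\va_i,\vx\rangle|,\quad i=1,\ldots,m,
\end{equation}
for known vectors $\va_i\in\R^n$ and wishes to find $\vx$ up to sign. The problem comes from crystallography and optics, where detectors do not record phases \cite{fienup}. Many provable methods, following Wirtinger Flow \cite{wf}, compute a spectral estimate and refine it by gradient descent. Reshaped Wirtinger Flow (RWF) \cite{rwf} does this for the amplitude loss
\begin{equation}
f(\vz)=\frac1{2m}\sum_{i=1}^m\big(|\va_i^\T\vz|-y_i\big)^2 .
\end{equation}
When the $\va_i$ are independent copies of a random vector $\va$, the expectation of $f$ is the population loss
\begin{equation}
F(\vz)=\tfrac12\,\E\big(|\va^\T\vz|-|\va^\T\vx|\big)^2 .
\end{equation}

Li, Peng, Xia and Huang \cite{source} showed that the spectral step can be omitted. With $m\gtrsim n\log^2n\log^3m$ Gaussian measurements, resampled RWF converges from a random point in $O(\log n+\log(1/\epsilon))$ iterations. Their reason for preferring a random start, shared with \cite{ccfm}, is that it does not depend on a model for the data.

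The analysis, however, depends heavily on the model. Rotational invariance puts $\nabla F(\vz)$ in the plane of $\vx$ and $\vz$ and reduces the dynamics to an explicit recursion for two scalars. For a general distribution there is no such recursion, and it is not even clear whether $F$ has spurious local minima. The authors of \cite{source} propose sub-Gaussian measurements as the next case. Behind that proposal lies a basic question: \emph{which property of the measurement distribution allows RWF to succeed without a good initial point?}

\subsection{Our contributions}
We show that log-concavity together with the symmetry $\va\mapsto-\va$ is such a property. This class contains the uniform distribution on every origin-symmetric convex body. The entries of $\va$ may be dependent and need not be sub-Gaussian, and no incoherence is required of $\vx$.

Our first result is that, throughout this class, $F$ has no local minimizer other than $\pm\vx$. Every other nonzero critical point is a strict saddle, except in one configuration that we identify exactly. The proof reduces the statement to a sharp inequality for planar convex bodies whose only extremizer is a rectangle. Both hypotheses are needed. In particular, an arbitrarily small perturbation of the uniform distribution on the cube, still with i.i.d.\ bounded symmetric entries, has spurious local minima. Sub-Gaussian tails therefore do not guarantee a benign landscape.

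Our second result is that the algorithm of \cite{source} converges from any nonzero initial point of norm $O(\nm\vx)$, with $O(n\log^4n)$ measurements and $O(\log^2n+\log(1/\epsilon))$ iterations. The constants depend on the distance to the exceptional configuration. After a simple thinning of the data they do not, and the guarantee covers every symmetric log-concave distribution and every signal. Compared with the Gaussian theorem of \cite{source}, there is one logarithm fewer in the sample size and one more in the iteration count.

\subsection{Related work}
For rotationally invariant measurements, global results are well developed. They include the landscape of the intensity loss \cite{sqw}, randomly initialized gradient descent \cite{ccfm}, online SGD for the amplitude loss from any initial point \cite{tv}, and sharp analyses of sample-split methods \cite{cpt}. Recent work treats full-batch descent for a truncated link \cite{kov} and approximate message passing \cite{amp}. Several of these have better logarithmic factors than ours in the Gaussian case.

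Beyond rotational invariance, guarantees are known for convex relaxation with independent sub-Gaussian entries \cite{kl} and for overparametrized formulations with sub-Gaussian measurements \cite{mcrae}. Small-ball conditions give local convergence of prox-linear methods \cite{dr} and of alternating minimization \cite{gpgr}, and the latter work includes log-concave designs. To our knowledge, neither the absence of spurious minima nor global convergence of RWF was known under log-concavity and symmetry alone.

Our argument uses the convex bodies that Ball \cite{ball} associated with a log-concave density, and Klartag's bound on the Poincar\'e constant \cite{klartag}. The comparison of two trajectories near a saddle, and the principle that a trajectory which moves must lower the loss, come from Jin et al.\ \cite{jin}. Escape by sampling noise alone is studied for smooth losses in \cite{dan,fang}. Here the sample gradients are discontinuous, so two nearby trajectories driven by the same data do not follow the linearized dynamics. We couple different data sets instead. We do not pass through the empirical landscape, which for nonsmooth losses need not inherit benign population geometry \cite{wdj}.

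\subsection{Notations}
Vectors are bold, $\nm\cdot$ is the Euclidean or operator norm, and $n\ge2$. We write $\sigma$ for the sign function with $\sigma(0)=0$, $t_-=\max\{-t,0\}$, and $\dist(\vz,\vx)=\min\{\nm{\vz-\vx},\nm{\vz+\vx}\}$. A random vector $\va$ is \emph{symmetric log-concave} if it has an even log-concave density $p$. Its covariance is $\Sigma$, and it is \emph{isotropic} if $\Sigma=\Id$. We abbreviate $X=\va^\T\vx$ and $Z=\va^\T\vz$. To \emph{standardize} a pair of centered variables is to divide each by its standard deviation. The constants $c,C>0$ may change from line to line. They depend only on the parameters $\kappa,\delta,\mu$ of Theorem~\ref{thm:alg}.

\subsection{Organization}
Section 2 states the algorithm and the results, and Section 3 derives them from four lemmas. Section 4 shows by examples that the hypotheses are needed. Section 5 discusses what remains open. Section 6 collects preliminaries, and Sections 7--10 prove the four lemmas.

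\section{Algorithm and main results}

We study the algorithm of \cite{source}, allowing any nonzero initial point.

\begin{algorithm}[!ht]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Resampled Reshaped Wirtinger Flow}\label{alg}
\begin{algorithmic}[0]
\REQUIRE $m=\tm K$ pairs $(\va_i,y_i)$, split into blocks $\mathcal I_0,\ldots,\mathcal I_{K-1}$ of size $\tm\ge2$; a point $\vz_0\ne\bm0$; a step size $\mu\in(0,1]$.
\FOR{$k=0,1,\ldots$}
\STATE $\displaystyle \vz_{k+1}=\vz_k-\frac\mu\tm\sum_{i\in\mathcal I_{k\bmod K}}\big(|\va_i^\T\vz_k|-y_i\big)\sigma(\va_i^\T\vz_k)\va_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Call an isotropic log-concave law on $\R^2$ a \emph{square law} if its density is a function of $\max\{|s|,|t|\}$. The uniform law on $[-\sqrt3,\sqrt3]^2$ is an example.

\begin{theorem}\label{thm:land}
Let $\va$ be any symmetric log-concave random vector in $\R^n$ and let $\vx\ne\bm0$. Then $\pm\vx$ are the only local minimizers of $F$. Moreover, $F$ is $C^2$ away from the origin. At every critical point $\vz\notin\{\bm0,\pm\vx\}$, the Hessian $\nabla^2F(\vz)$ has a negative direction in ${\rm span}\{\vx,\vz\}$, unless the standardized pair $(\va^\T\vx,\va^\T\vz)$ has a square law.
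\end{theorem}

To measure the distance from the exceptional case, consider all $\vv\ne\bm0$ for which $\va^\T\vv$ is uncorrelated with $\va^\T\vx$. Let $\delta(\va,\vx)$ be the infimum, over such $\vv$, of the total variation distance from the law of the standardized pair $(\va^\T\vx,\va^\T\vv)$ to the set of square laws. For $\kappa\ge1$ we use the assumption
\begin{equation}\label{A}
\va\text{ is symmetric log-concave},\qquad \kappa^{-1}\Id\preceq\Sigma\preceq\Id .
\end{equation}

\begin{theorem}\label{thm:alg}
Fix $\kappa\ge1$, $\delta>0$ and $\mu\in(0,1]$. There are $C,c>0$ and $\gamma,\rho\in(0,1)$, depending only on these numbers, with the following property. Let the $\va_i$ be independent copies of a vector satisfying \eqref{A}, let $\vx\neq\bm0$ satisfy $\delta(\va,\vx)\ge\delta$, and let $\vz_0\ne\bm0$ be independent of the data. If $\tm\ge Cn\log^2\tm$, then with probability at least
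\[
1-C\Big(1+\frac{\E\nm{\vz_0}^2}{\nm\vx^2}\Big)\exp\Big(-\frac{cK}{\log^2\tm}\Big)-K\exp(-c\tm^{1/4})
\]
there is $T_\gamma\le K$ such that Algorithm~\ref{alg} obeys
\[
\dist(\vz_k,\vx)\le\gamma(1-\rho)^{k-T_\gamma}\nm\vx\qquad\text{for all }k\ge T_\gamma .
\]
\end{theorem}

\begin{remark}
Take $\vz_0\sim\mathcal N(\bm0,n^{-1}\nm\vx^2\Id)$, $\tm\asymp n\log^2n$ and $K\asymp\log^2n\log(2/\eta)$. Then $m=O(n\log^4n\log(2/\eta))$, and the success probability is at least $1-\eta-o(1)$.
\end{remark}

\begin{remark}
Every square law has $\E|s||t|=3/4$. Suppose that all the standardized pairs above satisfy $\E|s||t|\le\chi<3/4$. Since their fourth moments are bounded, $\delta(\va,\vx)$ is then at least an absolute constant times $(3/4-\chi)^2$. For Gaussian measurements, $\chi=2/\pi$.
\end{remark}

The condition on $\delta(\va,\vx)$ disappears if some of the data are discarded.

\begin{corollary}\label{cor}
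Assume only \eqref{A} and $\vx\ne\bm0$, and let $\frac12\E y_1^2\le\vartheta^2\le2\E y_1^2$. Keep each pair $(\va_i,y_i)$ independently with probability $\exp(-y_i^2/(4\vartheta^2))$, which retains more than $60\%$ of the pairs on average. Run Algorithm~\ref{alg} on $\tm K$ retained pairs with $\mu\le1/2$. Then the conclusion of Theorem~\ref{thm:alg} holds with constants depending only on $\kappa$ and $\mu$.
\end{corollary}

\begin{remark}
Neither $\vartheta$ nor $\Sigma$ has to be known. By Lemma~\ref{lem:alpt}, the sample covariance $\hat\Sigma$ of one extra block satisfies $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$ with high probability. The mean of $y_i^2$ over that block is then an admissible $\vartheta^2$. The change of variables $\va\mapsto(2\hat\Sigma)^{-1/2}\va$, $\vx\mapsto(2\hat\Sigma)^{1/2}\vx$ gives \eqref{A} with $\kappa=4$, whatever $\Sigma$ is.
\end{remark}

\section{Proof of main results}

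Both theorems rest on the following inequality.

\begin{lemma}\label{lem:plane}
Let $\cK$ be an origin-symmetric convex body in the plane with coordinates $(X,Z)$. Suppose that $(1,0)\in\partial\cK$, and put $\cK_+=\cK\cap\{Z\ge0\}$. If
\begin{equation}\label{crit}
\int_{\cK_+}(|X|-Z)\,\psi=0\qquad\text{for every linear form }\psi(X,Z),
\end{equation}
then $\min_{b\in\R}\int_{\cK_+}(X-bZ)^2\le\frac12$. Equality holds only for $\cK=[-1,1]\times[-\frac34,\frac34]$.
\end{lemma}
\begin{proof}See Section~\ref{sec:plane}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:land}]
Smoothness is part of Lemma~\ref{lem:hess}. On the line $\R\vx$ we have $F(t\vx)=\frac12(|t|-1)^2\E X^2$. Hence the origin is not a local minimizer, and $\pm\vx$ are the only nonzero critical points on this line.

Let $\vz\notin\R\vx$ be critical. The pair $(X,Z)$ has an even log-concave density $q$. Put $\varrho(\vv)=\int_0^\infty r^3q(r\vv)\,dr$ and $\omega^4=4\varrho(\ve_1)$. By Lemma~\ref{lem:ball}, the set $\cK$ with radial function $(4\varrho)^{1/4}/\omega$ is a symmetric convex body, and $(1,0)\in\partial\cK$. Polar coordinates give
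\begin{equation}\label{polar}
\E\,Q(X,Z)=\omega^4\int_\cK Q
\end{equation}
for every locally bounded $Q$ that is positively homogeneous of degree two.

Criticality gives $\E(Z-|X|\sigma(Z))\psi(X,Z)=0$ for all linear $\psi$. The integrand is even, so \eqref{crit} holds. Lemma~\ref{lem:hess}, applied to the planar vector $(X,Z)$ with signal $\ve_1$ at the point $\ve_2$, yields
\[
(\vx-b\vz)^\T\nabla^2F(\vz)(\vx-b\vz)=\E(X-bZ)^2-4\varrho(\ve_1)=\omega^4\Big(2\int_{\cK_+}(X-bZ)^2-1\Big).
\]
By Lemma~\ref{lem:plane}, this is negative for some $b$ unless $\cK=[-1,1]\times[-\frac34,\frac34]$.

In that case $\varrho$ is constant on each side of the rectangle. The equality case of Lemma~\ref{lem:ball} shows that $q$ is a function of $\max\{|X|,\frac43|Z|\}$, so the standardized pair has a square law. Finally, \eqref{polar} shows that for $|\alpha|\le\frac34\beta$ the difference $F(\alpha\vx+\beta\vz)-F(\vz)$ is a fixed positive multiple of
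\[
\frac3{16}(\beta-1)^2+\frac{\alpha^2}3\Big(1-\frac1\beta\Big).
\]
This is negative for $\beta=1-\alpha^2$ and small $\alpha\ne0$. Thus $\vz$ is not a local minimizer in this case either.
\end{proof}

We turn to the algorithm. By homogeneity we may assume $\nm\vx=1$. The next three lemmas are stated under the hypotheses of Theorem~\ref{thm:alg}. Taking $C$ large in $\tm\ge Cn\log^2\tm$ also makes $\tm$ as large as we wish. The first lemma describes approximate critical points.

\begin{lemma}\label{lem:gap}
For every $\gamma\in(0,1)$ there is $c_0=c_0(\kappa,\delta,\gamma)\in(0,1)$ with the following property. Suppose that
\begin{equation}\label{saddle}
\vz\ne\bm0,\qquad\dist(\vz,\vx)\ge\gamma,\qquad\nm{\nabla F(\vz)}\le c_0 .
\end{equation}
Then $\nm\vz\le1/c_0$, and $\vz$ is at distance at least $c_0$ from $\R\vx$. Moreover, for some $\lambda_0\ge0$, the matrix $\nabla^2F(\vz)$ has an eigenvalue in $(-\infty,-\lambda_0-c_0]$ and none in $(-\lambda_0-c_0,-\lambda_0)$.
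\end{lemma}
\begin{proof}See Section~\ref{sec:gap}.\end{proof}

The first $K$ steps of Algorithm~\ref{alg} use independent blocks. They therefore agree in law with the Markov chain that draws a new block at every step, which we call the \emph{fresh chain}. This chain almost surely avoids the origin, because at any $\vz\notin\{\bm0,\pm\vx\}$ the law of a sample gradient has no atoms.

\begin{lemma}\label{lem:escape}
There are $r,C_1>0$, depending only on $\kappa,\mu,c_0$, with the following property. With $L=\lceil C_1\log\tm\rceil$, the fresh chain started at any $\vz_0$ satisfying \eqref{saddle} obeys
\[
\PP\Big(\max_{k\le L}\nm{\vz_k-\vz_0}>r\Big)\ge\frac13 .
\]
\end{lemma}
\begin{proof}See Section~\ref{sec:escape}.\end{proof}

\begin{lemma}\label{lem:local}
There are $\gamma,\rho\in(0,1)$, depending only on $\kappa$ and $\mu$, such that a given block has the following property with probability at least $1-\exp(-c\tm^{1/4})$. For every $\vz$ with $\dist(\vz,\vx)\le\gamma$, the update $\vz^+$ computed from this block satisfies $\dist(\vz^+,\vx)\le(1-\rho)\dist(\vz,\vx)$.
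\end{lemma}
\begin{proof}See Section~\ref{sec:local}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Take $\gamma$ from Lemma~\ref{lem:local}, and let $T_\gamma$ be the first $k$ with $\dist(\vz_k,\vx)\le\gamma$. By that lemma and a union bound over the blocks, it suffices to show for the fresh chain with a fixed $\vz_0\neq\bm 0$ that
\begin{equation}\label{goal}
\PP(T_\gamma>K)\le C(1+\nm{\vz_0}^2)\exp(-cK/L^2).
\end{equation}

Write $\vz_{k+1}=\vz_k-\mu\nabla F(\vz_k)+\mu\vxi_k$, where $\vxi_k$ is conditionally centered. Lemma~\ref{lem:basic}(a) and \eqref{gradlow} give
\begin{equation}\label{noise}
\E\big[\nm{\vxi_k}^2\mid\vz_k\big]\le\frac{Cn}\tm\big(1+\nm{\vz_k}^2\big)\le\frac{Cn}\tm\big(1+\nm{\nabla F(\vz_k)}^2\big).
\end{equation}
Since $F(\vz)-\frac12\vz^\T\Sigma\vz$ is concave, $F(\vz+\vh)\le F(\vz)+\nabla F(\vz)^\T\vh+\frac12\nm\vh^2$ for all $\vz\ne\bm0$ and all $\vh$. Hence
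\begin{equation}\label{descent}
\E[F(\vz_{k+1})\mid\vz_k]\le F(\vz_k)-\frac\mu4\nm{\nabla F(\vz_k)}^2+\frac{Cn}\tm .
\end{equation}

Suppose that $\dist(\vz_0,\vx)>\gamma$, and put $G=\sum_{k<L}\E\nm{\nabla F(\vz_k)}^2$. We claim that $G\ge c/L$. This is clear if $\nm{\nabla F(\vz_0)}>c_0$. Otherwise Lemma~\ref{lem:escape}, the Cauchy--Schwarz and Doob inequalities, and \eqref{noise} give
\[
\frac{r^2}3\le\E\max_{k\le L}\nm{\vz_k-\vz_0}^2\le2LG+8\sum_{k<L}\E\nm{\vxi_k}^2\le3LG+\frac{CLn}\tm ,
\]
which proves the claim. Now sum \eqref{descent}. Since $\tm$ is a large multiple of $nL^2$, we obtain
\[
\E F(\vz_L)\le F(\vz_0)-c/L .
\]
Apply this at the times $0,L,2L,\ldots$ until the chain is within $\gamma$ of $\pm\vx$. As $F\ge0$, it follows that $\E T_\gamma\le CL^2F(\vz_0)$.

Put $W=1+F$. By \eqref{gradlow}, $W(\vz)\le2+\nm\vz^2\le C(1+\nm{\nabla F(\vz)}^2)$. So \eqref{descent} also gives $\E[W(\vz_{k+1})\mid\vz_k]\le(1-c)W(\vz_k)+C$. Conditioning at time $N$ and using Markov's inequality for $T_\gamma$, we get
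\begin{align*}
\E[W(\vz_{2N});T_\gamma>2N]&\le C\,\PP(T_\gamma>N)+(1-c)^N\E W(\vz_N)\\
&\le C\big(L^2/N+(1-c)^N\big)W(\vz_0).
\end{align*}
The right side is at most $\frac12W(\vz_0)$ when $N$ is a large constant multiple of $L^2$. The Markov property then yields $\PP(T_\gamma>2jN)\le2^{-j}W(\vz_0)$ for all $j\ge0$, which proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Jensen's inequality, a pair is kept with probability at least $e^{-1/2}>0.6$. The retained vectors are independent copies of a vector $\va'$ whose density is proportional to $p(\vu)\exp(-(\vu^\T\vx)^2/(4\vartheta^2))$. This density is even, log-concave and at most $2p$. Hence its covariance satisfies $\Sigma'\preceq2\Sigma$. By Lemma~\ref{lem:basic}(b), $\va'^\T\vv$ has density at most $2(\vv^\T\Sigma\vv)^{-1/2}$, which forces $\Sigma'\succeq\Sigma/48$. Dividing the data by $\sqrt2$ and doubling $\mu$ leaves the iterates unchanged and gives \eqref{A} with $96\kappa$ in place of $\kappa$.

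Let $q(s,t)$ be the density of a standardized pair in the definition of $\delta(\va',\vx)$. Since $\vx^\T\Sigma'\vx/(4\vartheta^2)\ge1/384$, the function $e^{s^2/384}q(s,t)$ is log-concave. By Lemma~\ref{lem:basic}(c), the symmetric isotropic log-concave laws with this property form a compact set in total variation, and so do the square laws. The two sets are disjoint, because the density of a square law is positive and constant along some horizontal segment. Thus $\delta(\va',\vx)$ is at least a positive absolute constant, and Theorem~\ref{thm:alg} applies.
\end{proof}

\section{Sharpness of the assumptions}

In each example $\vx=\ve_1$ and $\vz=\beta\ve_2$ with $\beta=\E|a_1a_2|/\E a_2^2$. The law of $\va$ is invariant under a sign change of any coordinate other than the second. By Lemma~\ref{lem:hess}, $\vz$ is therefore critical and $\nabla^2F(\vz)$ is diagonal.

\subsection{Symmetry cannot be dropped}
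Let $(s,w)$ have density $\frac12e^{-w}$ on $\{|s|\le w\}$. Let $\va=(s,w-2,g_3,\ldots,g_n)$, with independent standard Gaussians $g_j$. This vector is centered and log-concave. We have $\E a_1^2=\E a_2^2=2$ and $\E|a_1a_2|=18e^{-2}-1$, so $\beta=9e^{-2}-\frac12$. The diagonal entries of the Hessian are
\[
2-\frac{8e^{-2}}\beta,\qquad2,\qquad 1-\frac{4e^{-2}}\beta\quad(n-2\text{ times}).
\]
They are positive because $e^2<10$. Hence $\vz$ is a spurious local minimizer.

\subsection{Sub-Gaussian tails cannot replace log-concavity}
Let $\va$ have i.i.d.\ entries with density $(1+\varepsilon s^2)/N$ on $[-1,1]$, where $\varepsilon>0$ and $N=2+2\varepsilon/3$. With $M_j=\E|a_1|^j$, we have $NM_1=1+\varepsilon/2$ and $NM_3=1/2+\varepsilon/3$. The diagonal entries of $\nabla^2F(\vz)/M_2$ are
\[
1-\frac{1+2\varepsilon/3}{(1+\varepsilon/2)^2},\qquad1,\qquad1-\frac{2M_2}{NM_1}\quad(n-2\text{ times}).
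\]
All are positive, the last because $M_2\le M_1$ and $N>2$. So $\vz$ is a spurious local minimizer for every $\varepsilon>0$, whereas Theorem~\ref{thm:land} applies at $\varepsilon=0$.

\subsection{Without thinning, the square case must be excluded}
Let $\va$ be uniform on $[-1,1]^2$, and start at $\vz_0=\frac34\ve_2$, where $\nabla^2F={\rm diag}(0,\frac13)$. Near $\vz_0$, Lemma~\ref{lem:hess} gives
\[
\nm{\vz_{k+1}-\vz_0}\le\nm{\vz_k-\vz_0}+C\nm{\vz_k-\vz_0}^2+\nm{\vxi_k}.
\]
Take $K=\lfloor\tm^{1/5}\rfloor$, and stop the chain when it leaves a small fixed ball around $\vz_0$. By \eqref{noise}, $\sum_{k<K}\nm{\vxi_k}\le\tm^{-1/4}$ with probability tending to one as $\tm\to\infty$. On this event, induction gives $\nm{\vz_k-\vz_0}\le2\tm^{-1/4}$ for all $k\le K$. So Theorem~\ref{thm:alg} is false for $\delta=0$.

\section{Conclusion and discussion}
The global success of RWF does not require Gaussian measurements. Log-concavity and symmetry rule out spurious local minima of the population loss, and sampling noise carries the iterates past its strict saddles with a nearly linear number of measurements.

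Three limitations remain. (i) The constants come partly from compactness arguments and are not explicit, and we do not know whether $\log^2n$ can be reduced to $\log n$ in this generality. (ii) The slow example of Section 4.3 starts at the saddle itself. We have not determined whether a random start makes thinning unnecessary. (iii) Like \cite{source}, we treat real noiseless measurements and use a new block at each step of the first phase.

\section{Preliminaries}

\begin{lemma}[see \cite{lv,ks,cs}]\label{lem:basic}
Let $\va\in\R^d$ satisfy \eqref{A}.
\begin{itemize}
\item[(a)] Orthogonal projections of $\va$ satisfy \eqref{A}. For unit $\vv$, $\PP(|\va^\T\vv|>t)\le2e^{-ct}$. Also $\E\nm\va^8\le Cd^4$.
\item[(b)] If $d\le4$, then $p(\vu)\le Ce^{-c\nm\vu}$ everywhere and $p(\vu)\ge c$ for $\nm\vu\le c$. If $d=1$, then $p\le\Sigma^{-1/2}$.
\item[(c)] If $d=2$, every sequence of such densities has a subsequence converging almost everywhere, and hence in $L^1$, to such a density.
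\end{itemize}
\end{lemma}

For a density $p$ on $\R^d$, put $\varrho(\vv)=\int_0^\infty r^{d+1}p(r\vv)\,dr$.

\begin{lemma}\label{lem:ball}
If $p$ is even and log-concave, then $\varrho^{-1/(d+2)}$ is a norm. If moreover $d=2$ and $\varrho$ is constant on a segment $[\vv_0,\vv_1]$, then $p(r\vv_0)=p(r\vv_1)$ for almost every $r>0$.
\end{lemma}
\begin{proof}
The first statement is Ball's theorem \cite{ball}. For the second we follow the equality case through the usual transport proof. Let $\vv=\frac12(\vv_0+\vv_1)$, and let $A$ be the common value of $\varrho$. For $t\in(0,1)$, define increasing $C^1$ functions $r_i(t)$ by $\int_0^{r_i}s^3p(s\vv_i)\,ds=At$. Let $r$ be the harmonic mean of $r_0$ and $r_1$, and put $\lambda_i=r/(2r_i)$. Then $\lambda_0+\lambda_1=1$, $r=\sum_i\lambda_ir_i$ and $r\vv=\sum_i\lambda_ir_i\vv_i$. The AM--GM inequality and log-concavity give
\[
\frac{r'}r=\sum_i\lambda_i\frac{r_i'}{r_i}=\sum_i\frac{\lambda_iA}{r_i^4p(r_i\vv_i)}\ge\frac A{(r_0^{\lambda_0}r_1^{\lambda_1})^4p(r\vv)}\ge\frac A{r^4p(r\vv)} ,
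\]
and the last inequality is strict where $r_0\ne r_1$. But $\int_0^1r^3p(r\vv)r'\,dt\le\varrho(\vv)=A$. So $r_0\equiv r_1$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:hess}
Let $\va$ be centered, with a density for which $\varrho$ is finite and continuous on the unit sphere. Then $F$ is $C^2$ away from the origin, with $\nabla F(\vz)=\Sigma\vz-\E|X|\sigma(Z)\va$ and
\[
\nabla^2F(\vz)=\Sigma-B(\vz),\qquad B(\vz)=\frac2{\nm\vz}\int_{\vz^\perp}|\vu^\T\vx|\,\vu\vu^\T p(\vu)\,d\vu\succeq0 .
\]
If \eqref{A} holds and $\nm\vx=1$, then for $\vz\neq\bm0$
\begin{equation}\label{gradlow}
\nm{\nabla F(\vz)}\ge\max\{\kappa^{-1}\nm\vz-1,\ c-\nm\vz\}.
\end{equation}
Moreover, for each $s>0$, $B$ is Lipschitz on $\{\nm\vz\ge s\}$ with a constant depending only on $\kappa$ and $s$.
\end{lemma}
\begin{proof}
In polar coordinates, $\E|X||Z|=\int_{\mathcal S^{n-1}}|\vt^\T\vz||\vt^\T\vx|\varrho(\vt)\,d\vt$. This is the cosine transform of a continuous function. Its gradient is obtained by differentiating under the integral. An increment of the gradient is an integral over the thin region between two great spheres, which gives the classical formula for its Hessian,
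\begin{equation}\label{Bsph}
B(\vz)=\frac2{\nm\vz}\int_{\mathcal S^{n-1}\cap\vz^\perp}|\vt^\T\vx|\varrho(\vt)\,\vt\vt^\T d\vt .
\end{equation}
For $n=2$ the integral is a sum over two points. This is the stated formula.

We have $\nm{\E|X|\sigma(Z)\va}\le1$ by Cauchy--Schwarz, and $\E|X||Z|\ge c\nm\vz$ by the one-dimensional density bound. These give \eqref{gradlow}.

The restriction of $F$ to a subspace containing $\vx$ is the population loss of the projected vector. So for unit $\vv$, the quantity $\vv^\T(B(\vz)-B(\vz'))\vv$ can be computed in a subspace of dimension $d\le4$ containing $\vx,\vz,\vz',\vv$. There $c\le\varrho\le C$ on the sphere, by Lemma~\ref{lem:basic}(b). Since $\varrho^{-1/(d+2)}$ is a norm, $\varrho$ is $C$-Lipschitz on the sphere. The Lipschitz bound follows from \eqref{Bsph} by rotating $\vz^\perp$ onto $\vz'^\perp$.
\end{proof}

Let $A^R$ denote the closed $R$-neighborhood of a set $A$.

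\begin{lemma}[Klartag \cite{klartag}; Gromov and Milman \cite{gm}]\label{lem:kls}
If $\va\in\R^d$ is log-concave with $\Sigma\preceq\Id$, then ${\rm Var}\,\psi(\va)\le C\log(2d)\,\E\nm{\nabla\psi(\va)}^2$ for all smooth $\psi$. Consequently, if $\varepsilon\le\frac12$ and $\PP(\va\in A)\ge\varepsilon$, then $\PP(\va\notin A^R)\le\varepsilon$ for $R=C\sqrt{\log(2d)}\log(1/\varepsilon)$.
\end{lemma}

\begin{lemma}[Strassen \cite{strassen}]\label{lem:str}
Let $\nu,\nu'$ be finite measures of equal mass on $\R^n$, with $\nu(A)\le\nu'(A^R)+\varepsilon$ for all closed $A$. Then some coupling of $\nu$ and $\nu'$ gives mass at most $\varepsilon$ to the pairs at distance greater than $R$.
\end{lemma}

\begin{lemma}[Adamczak, Litvak, Pajor and Tomczak-Jaegermann {\cite[Theorems 3.6 and 4.1]{alpt}}]\label{lem:alpt}
Let $A$ have $N$ i.i.d.\ isotropic log-concave rows in $\R^n$, and let $d=\max\{n,\lceil\sqrt N\rceil\}$. If $N\ge C(\varepsilon)d$, then the following hold with probability at least $1-2e^{-c\sqrt d}$. First, $\nm{N^{-1}A^\T A-\Id}\le\varepsilon$. Second, for all $1\le s\le N$, every submatrix $A_S$ of at most $s$ rows satisfies $\nm{A_S}\le C(\sqrt d+\sqrt s\log(2N/s))$.
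\end{lemma}

In \cite{alpt} this is stated for $d=n$, with the restriction $N\le e^{\sqrt n}$ in Theorem 3.6. The form above follows by appending $d-n$ independent Gaussian coordinates.

\section{Proof of Lemma~\ref{lem:plane}}\label{sec:plane}

Choose a supporting line $X-\tau Z=1$ of $\cK$ at $(1,0)$. Reflecting $X$ if necessary, we may assume $\tau\ge0$. Put $V=X-\tau Z$, so that $\cK\subset\{|V|\le1\}$ by symmetry. Write $I[\cdot]$ for the integral over $\cK_+$, and define $P,R,S$ and $\zeta>0$ by
\[
P=I[V^2],\qquad R=I[VZ],\qquad S=I[Z^2]=\tfrac9{32}\zeta^3 .
\]
The minimum in the lemma equals $P-R^2/S$. We therefore assume
\begin{equation}\label{contra}
P\ge\frac12+\frac{R^2}S
\end{equation}
and show that $\tau=0$ and $\cK_+=[-1,1]\times[0,\frac34]$. For this rectangle \eqref{contra} is an equality, so the lemma will follow. We need two facts, which are proved below.

\begin{fact}\label{f:mom}
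We have
\[
I[|V|Z]\le\tfrac9{32}\zeta^2\qquad\text{and}\qquad P-I[V|V|]+R/\zeta\le\zeta/2 .
\]
Equality holds in the second only if $\cK_+=\{|V|\le1,\ 0\le Z\le\frac34\zeta\}$.
\end{fact}

\begin{fact}\label{f:num}
For $\frac13\le t<1$ and $u>0$,
\[
\frac{32}9\cdot\frac{u^3}{1-t}+\frac9{128}-\frac{t^2}{24}>\frac u2\Big(1+\frac t6\Big).
\]
\end{fact}

\noindent\textbf{Step 1: $\tau<2/3$.}
Take $\psi=Z-X$ in \eqref{crit} and write $|X|=X+2X_-$. This gives
\[
I[(X-Z)^2]=2I[X_-(X_-+Z)].
\]
The part of $\cK_+$ where $X<0$ lies in the triangle $\{X\le0,\ Z\ge0,\ -X+\tau Z\le1\}$. For $\tau\ge\frac23$, integration over this triangle bounds the right side by
\[
\frac1{6\tau}+\frac1{12\tau^2}\le\frac7{16}.
\]
This contradicts \eqref{contra}.

\medskip\noindent\textbf{Step 2: two consequences of criticality.}
By the triangle inequality, $|X|\le(1-\tau)|V|+\tau|V+Z|$. On $\cK_+$ we thus have
\[
|X|-Z\le(1-\tau)(|V|-Z)+\tau V+2\tau(V+Z)_- ,
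\]
with equality where $V\ge0$. The inequality therefore remains true after multiplication by $Z$ or by $-V$, and in both cases the left side integrates to zero. The last term is supported in the triangle $\{V\ge-1,\ Z\ge0,\ V+Z\le0\}$. Over this triangle, $(V+Z)_-Z$ has integral $\frac1{24}$ and $(V+Z)_-|V|$ has integral $\frac18$. Hence
\begin{align}
(1-\tau)\big(S-I[|V|Z]\big)&\le\tau\big(R+\tfrac1{12}\big),\notag\\
\tau\big(P-\tfrac14\big)&\le(1-\tau)\big(R-I[V|V|]\big).\label{raw}
\end{align}
Inserting Fact~\ref{f:mom} and \eqref{contra}, we obtain
\begin{align}
(1-\tau)\tfrac9{32}\zeta^2(\zeta-1)&\le\tau\big(R+\tfrac1{12}\big),\label{i1}\\
\tau\Big(\frac14+\frac{R^2}S\Big)&\le(1-\tau)\Big[(\zeta-1)\Big(\frac12+\frac R\zeta\Big)-\frac{R^2}S\Big].\label{i2}
\end{align}

\medskip\noindent\textbf{Step 3: the case $\zeta\le1$.}
Maximizing over $R$ shows that the bracket in \eqref{i2} is at most $-\frac12(1-\zeta)+\frac9{128}\zeta(1-\zeta)^2$. This is negative when $\zeta<1$. So $\zeta=1$, and then \eqref{i2} forces $\tau=R=0$. Now \eqref{raw} and \eqref{contra} give $P-I[V|V|]\ge\frac12$. This is the equality case of Fact~\ref{f:mom}, so $\cK_+$ is the required rectangle.

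\medskip\noindent\textbf{Step 4: the case $\zeta>1$ is impossible.}
Here \eqref{i1} forces $\tau>0$ and $R+\frac1{12}>0$, so both sides of \eqref{i1} and of \eqref{i2} are positive. Multiply the two inequalities and divide by $\tau(1-\tau)(\zeta-1)$. The term $R^2/\zeta$ appears on both sides and cancels, leaving
\begin{equation}\label{i3}
\frac{R^2(R+\frac1{12})}{S(\zeta-1)}+\frac{9\zeta^2}{128}-\frac1{24}\le R\Big(\frac12+\frac1{12\zeta}\Big).
\end{equation}
The left side is positive, so $R>0$. Also, \eqref{crit} with $\psi=Z$ gives $S=I[|X|Z]\le I[|V|Z]+\tau S$. By Fact~\ref{f:mom} this implies $(1-\tau)\zeta\le1$, so $\zeta<3$.

Put $t=1/\zeta$ and $u=R/\zeta^2$. Replace $R+\frac1{12}$ by $R$ in \eqref{i3} and divide by $\zeta^2$. The result is the negation of Fact~\ref{f:num}. This proves the lemma.\qed

\subsection{Proof of Fact~\ref{f:mom}}
This fact does not use \eqref{crit}, so we may rescale $Z$ with $V$ fixed and assume $\zeta=1$. The two claims become $I[Q_1]\le\frac3{32}$ and $I[Q_2]\le\frac13$, where
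\[
Q_1=|V|Z-\tfrac23Z^2,\qquad Q_2=V^2-V|V|+VZ-\tfrac{16}{27}Z^2 .
\]

Let $Q$ be either function. Then $Q(\cdot,1)$ is convex, is negative at $0$, and tends to $+\infty$ in both directions. So in the half-plane $Z>0$, the function $Q$ is negative on an open sector $\Gamma$ containing the positive $Z$-axis and is positive outside its closure. The two boundary rays of $\Gamma$ leave $\cK_+$ at points $\vu_-$ and $\vu_+$, with $V<0$ and $V>0$ respectively. Let $Z=h+sV$ be the line through these points, and put
\[
\mathcal T=\{|V|\le1,\ 0\le Z\le h+sV\}.
\]

The set $\mathcal T\cap\Gamma$ is the triangle with vertices $\bm0,\vu_-,\vu_+$, up to its boundary, so it lies in $\cK_+$. Conversely, $\cK_+\setminus\Gamma\subset\mathcal T$. Indeed, suppose that a point of $\cK_+\setminus\Gamma$ on the side of $\vu_+$ were above the line. The segment joining it to $\vu_-$ would meet the ray through $\vu_+$ beyond $\vu_+$, which is impossible. The other side is the same. Applying this to the points $(\pm1,0)$ gives $|s|\le h$. The two inclusions show that $I[Q]\le\int_{\mathcal T}Q$, with equality only if $\cK_+=\mathcal T$.

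On $\mathcal T$ we have $\int V^2=\frac23h$, $\int V|V|=\frac12s$, $\int VZ=\frac23hs$, $\int|V|Z=\frac12h^2+\frac14s^2$ and $\int Z^2=\frac23h(h^2+s^2)$. Therefore
\[
\int_{\mathcal T}Q_1=\tfrac12h^2-\tfrac49h^3+s^2\big(\tfrac14-\tfrac49h\big).
\]
This is affine in $s^2\in[0,h^2]$. Its maximum over $h\ge0$ is $\frac3{32}$ when $s=0$, and $\frac{81}{1024}<\frac3{32}$ when $s^2=h^2$. The first claim follows.

For the second, put $w=h-\frac34$. Then
\[
\tfrac13-\int_{\mathcal T}Q_2=\tfrac{32}{81}\Big[\big(h+\tfrac32\big)w^2-\tfrac{27}{16}sw+hs^2\Big].
\]
If $h\ge0.39$, then $4h(h+\frac32)>2.9>(\frac{27}{16})^2$. The bracket is then positive unless $w=s=0$. If $h<0.39$, then $(h+\frac32)|w|>0.68>\frac{27}{16}h\ge\frac{27}{16}|s|$, and the bracket is again positive. This proves the second claim and its equality case.\qed

\subsection{Proof of Fact~\ref{f:num}}
For $A,B>0$, the AM--GM inequality gives $Au^3+B\ge3(AB^2/4)^{1/3}u$. Take $A=\frac{32}{9(1-t)}$ and $B=\frac9{128}(1-\frac{16}{27}t^2)$. It then suffices to show that
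\[
D:=\tfrac{243}{256}\big(1-\tfrac{16}{27}t^2\big)^2-(1-t)\big(1+\tfrac t6\big)^3>0 .
\]
Expand, and use $t^3\ge t^4\ge\frac45t^2-\frac4{25}$. This gives
\[
D=-\tfrac{13}{256}+\tfrac t2-\tfrac{17}{24}t^2+\tfrac{17}{216}t^3+\tfrac{73}{216}t^4\ge\tfrac t2-\tfrac38t^2-\tfrac{13}{256}-\tfrac1{15}.
\]
The concave function $\frac t2-\frac38t^2$ equals $\frac18$ at both $t=\frac13$ and $t=1$. Since $\frac{13}{256}+\frac1{15}<\frac18$, we get $D>0$.\qed

\section{Proof of Lemma~\ref{lem:gap}}\label{sec:gap}

By \eqref{gradlow}, a sufficiently small gradient implies $c\le\nm\vz\le C$.

\medskip\noindent\textbf{Step 1: uniform negative curvature.}
We claim that there is $\lambda=\lambda(\kappa,\delta,\gamma)>0$ with the following property. Whenever \eqref{saddle} holds with $\lambda$ in place of $c_0$, the point $\vz$ is at distance at least $\lambda$ from $\R\vx$, and $\lambda_{\min}(\nabla^2F(\vz))\le-\lambda$.

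Suppose not. For each $j$, take a counterexample with $\lambda=1/j$, in any dimension. Project onto a plane containing its signal and its point $\vz_j$, and identify this plane with $\R^2$ so that the signal is $\ve_1$. The projected vectors $\va^{(j)}$ satisfy \eqref{A} and $\delta(\va^{(j)},\ve_1)\ge\delta$.

By Lemma~\ref{lem:basic}, along a subsequence their densities converge and $\vz_j\to\vz\ne\bm0$. The functions $\varrho_j$ converge in $L^1$ on the circle by dominated convergence. They are uniformly Lipschitz, so they converge uniformly. By \eqref{Bsph} and the corresponding formula for the gradient, the planar gradients and Hessians at $\vz_j$ converge to those of the limiting loss at $\vz$.

Thus $\vz$ is a critical point other than $\bm0$ and $\pm\ve_1$, and so $\vz\notin\R\ve_1$. For large $j$ it must then be the eigenvalue bound that fails. Hence the limiting Hessian is positive semidefinite. By Theorem~\ref{thm:land}, the limiting standardized pair $(X,Z)$ has a square law, and in particular it is uncorrelated. So there are $b_j\to0$ such that $\ve_1$ and $\vz_j-b_j\ve_1$ give uncorrelated forms of $\va^{(j)}$. The corresponding standardized pairs converge in total variation to that square law. This contradicts $\delta(\va^{(j)},\ve_1)\ge\delta$.

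\medskip\noindent\textbf{Step 2: a gap in the spectrum.}
Let $\vz$ be as in Step 1, and put $\varepsilon=\lambda/(16\kappa)$. For $h>0$, let $\varphi=h^{-1}\mathbf 1\{|Z|\le h|X|\}$. The coarea formula for the map $\vu\mapsto-\vu^\T\vz/\vu^\T\vx$ gives
\[
\E\big[\varphi\,\va\va^\T\big]=\frac1{2h}\int_{-h}^hB(\vz+t\vx)\,dt .
\]
By Lemma~\ref{lem:hess}, we can fix a constant $h$ for which this matrix is within $\varepsilon$ of $B(\vz)$. Write it as $\beta\Sigma+D$, where $\beta=\E\varphi$.

Let $\Pi$ be the projection onto the span of the eigenvectors of $D$ with eigenvalue above $\varepsilon$, and let $k$ be its rank. Apply Lemma~\ref{lem:kls} to the $k$-dimensional vector $\Pi\va$. If $k\ge1$, this gives
\[
k\varepsilon\le{\rm tr}(\Pi D)={\rm Cov}\big(\varphi,\nm{\Pi\va}^2\big)\le Ch^{-1}\sqrt{k\log(2k)} .
\]
So $k\le k_0$ for a constant $k_0$ independent of $n$. The same bound holds for the eigenvalues below $-\varepsilon$. Therefore
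\[
\nabla^2F(\vz)=(1-\beta)\Sigma+D_1+D_2,\qquad\nm{D_1}\le2\varepsilon,\quad{\rm rank}\,D_2\le2k_0,
\]
with $D_1,D_2$ symmetric.

If $1-\beta\ge-\lambda/2$, then $(1-\beta)\Sigma+D_1$ has no eigenvalue in $(-\lambda,-3\lambda/4)$. Otherwise it has none in $(-\lambda/(4\kappa),0)$. By interlacing, $\nabla^2F(\vz)$ has at most $2k_0$ eigenvalues in the relevant interval. Hence some open subinterval of $(-\lambda,0)$ of length $\lambda/(4\kappa(2k_0+1))$ contains no eigenvalue. By Step 1 there is an eigenvalue to its left. Taking $c_0$ small enough completes the proof.\qed

\section{Proof of Lemma~\ref{lem:escape}}\label{sec:escape}

In this section constants may also depend on $c_0$, and $\ell=\log\tm$. Let $\nu_\vz$ be the law of $\vb=\sigma(\va^\T\vz)\va$. It has density $2p$ on the half-space $\{\vu^\T\vz>0\}$. One sample contributes the gradient
\[
\vg_\vz(\vb)=w_\vz(\vb)\,\vb,\qquad w_\vz(\vb)=\vb^\T\vz-|\vb^\T\vx| .
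\]

Suppose that two points at distance $d$ used the same block. A fraction of order $d$ of the vectors $\vb$ would change sign, and the two noise terms would differ by about $\sqrt{dn/\tm}$. For small $d$ this is much larger than $d$. We avoid the problem by matching such a $\vb$ with a nearby vector of almost the same weight, instead of with $-\vb$.

\begin{fact}\label{f:coup}
Let $\nu,\nu'$ be probability measures with densities $q,q'\le4p$, at total variation distance at most $d$. Let $w$ be a function with the same law under both, and suppose that $|w(\vu)|\le|\vu^\T\vx|+|\vu^\T\vz_0|$. Then there is a coupling $(\vb,\vb')$ with
\[
\E\nm{w(\vb)\vb-w(\vb')\vb'}^2\le C(d\ell^5+\tm^{-2}).
\]
Moreover, $\vb\ne\vb'$ implies $q(\vb)>q'(\vb)$ and $q'(\vb')>q(\vb')$ almost surely.
\end{fact}

\begin{fact}\label{f:w2}
Let $\vz,\vz'$ be within $c_0/2$ of $\vz_0$, and put $d=\nm{\vz-\vz'}$. Then $\nu_\vz$ and $\nu_{\vz'}$ have a coupling with
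\[
\E\nm{\vg_\vz(\vb)-\vg_{\vz'}(\vb')}^2\le C(nd^2+d\ell^5+\tm^{-2}).
\]
\end{fact}

\begin{fact}\label{f:tilt}
Let $\vb\sim\nu_{\vz_0}$, and let $\vu$ be a unit vector. There is a function $h$ with $|h|\le1$ and $\E[h(\vb)\mid w_{\vz_0}(\vb)]=0$ such that $\vv=\E[h(\vb)\vg_{\vz_0}(\vb)]$ satisfies $\vu^\T\vv\ge c$ and $\nm\vv\le C$.
\end{fact}

Let $M=\Id-\mu\nabla^2F(\vz_0)$. It is positive semidefinite because $\nabla^2F\preceq\Id$ and $\mu\le1$. Let $\Pi$ be the spectral projection of $\nabla^2F(\vz_0)$ onto $(-\infty,-\lambda_0-c_0]$, and put $\Lambda=1+\mu\lambda_0$. By Lemma~\ref{lem:gap}, $\Pi\ne0$. The eigenvalues of $M$ are at least $\Lambda+\mu c_0$ on the range of $\Pi$, and they lie in $[0,\Lambda]$ on its kernel.

\medskip\noindent\textbf{Step 1: a second chain with almost the same law.}
Apply Fact~\ref{f:tilt} to a unit vector in the range of $\Pi$. Put $t=\tm^{-2/3}$ and $\nu'=(1+th)\nu_{\vz_0}$. Let $(\vz_k')$ start at $\vz_0$, use $\tm$ samples from $\nu'$ in its first step, and then evolve as the fresh chain. The $\chi^2$-divergence between the two first blocks is at most $(1+t^2)^{\tm}-1\le2\tm^{-1/3}$. So the laws of the two paths are within $0.1$ in total variation.

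Put $\vD_k=\vz_k'-\vz_k$. The weight $w_{\vz_0}$ has the same law under $\nu_{\vz_0}$ and $\nu'$. Couple the first blocks by $\tm$ independent pairs from Fact~\ref{f:coup}. Then $\E\vD_1=-\mu t\vv$, and
\[
\E\nm{\vD_1+\mu t\vv}^2\le C(t\ell^5+\tm^{-2})/\tm\le C\ell^5\tm^{-1/3}t^2 .
\]
By Chebyshev's inequality, there is a constant $c_1\in(0,1]$ such that, with probability at least $0.95$,
\begin{equation}\label{cone}
\nm{\Pi\vD_k}\ge c_1t\qquad\text{and}\qquad\nm{\Pi\vD_k}\ge c_1\nm{(\Id-\Pi)\vD_k}
\end{equation}
hold for $k=1$.

\medskip\noindent\textbf{Step 2: growth of the difference.}
Let $r\le c_0/2$, and let $\mathcal B$ be the closed ball of radius $r$ around $\vz_0$. For $k\ge1$, if $\vz_k,\vz_k'\in\mathcal B$, couple the next sample gradients by $\tm$ independent pairs that minimize the mean squared distance. This choice can be made measurably \cite[Corollary 5.22]{villani}. Otherwise let the chains move independently.

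Suppose that both points are in $\mathcal B$ and that \eqref{cone} holds. Write $\vD_{k+1}=M\vD_k+\bm\eta_k$. By Lemma~\ref{lem:hess}, the conditional mean of $\bm\eta_k$ has norm at most $Cr\nm{\vD_k}$. By Fact~\ref{f:w2} and $\nm{\vD_k}\ge c_1t$, its conditional mean squared deviation is at most $C\theta\nm{\vD_k}^2$, where
\[
\theta=n/\tm+\ell^5\tm^{-1/3}.
\]
Put $\varepsilon=c_1\mu c_0/4$, and choose $r$ so that $Cr\le\varepsilon/2$. Except with conditional probability $C\theta$, we then have
\[
\nm{\bm\eta_k}\le\varepsilon\nm{\vD_k}\le\tfrac12\mu c_0\nm{\Pi\vD_k}.
\]
On this event,
\[
\nm{\Pi\vD_{k+1}}\ge\big(\Lambda+\tfrac12\mu c_0\big)\nm{\Pi\vD_k}\ge c_1\nm{(\Id-\Pi)\vD_{k+1}}.
\]
Thus \eqref{cone} persists, and $\nm{\Pi\vD_k}$ grows by a factor of at least $1+\mu c_0/2$.

\medskip\noindent\textbf{Step 3: conclusion.}
Choose $C_1$ so that $c_1t(1+\mu c_0/2)^{L-1}>2r$. The failure probabilities in Step 2 sum to at most $CL\theta\le0.05$. So with probability at least $0.9$, one of the two chains leaves $\mathcal B$ by time $L$. Their exit probabilities differ by at most $0.1$, so each is at least $0.4$.\qed

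\subsection{Proof of Fact~\ref{f:coup}}
Put the common part $\min\{q,q'\}$ on the diagonal. Let $\nu_+$ and $\nu_-$ be the remaining parts of $\nu$ and $\nu'$. Each has mass at most $d$. Since $w$ has the same law under $\nu$ and $\nu'$, they give equal mass to each set
\[
E_j=\{j\tm^{-2}\le w<(j+1)\tm^{-2}\},\qquad j\in\mathbb Z .
\]
We couple their restrictions $\nu_\pm^j$ to $E_j$ separately for each $j$.

Let $\varepsilon=\tm^{-10}$. If $\nu_+^j(A)>\varepsilon$, then $\PP(\va\in A)\ge\varepsilon/4$. By Lemma~\ref{lem:kls}, $\PP(\va\notin A^R)\le\varepsilon/4$ for $R=C\ell^{3/2}$. So $A^R$ carries all but $\varepsilon$ of the mass of $\nu_-^j$. In all cases, therefore, $\nu_+^j(A)\le\nu_-^j(A^R)+\varepsilon$, and we use the coupling of Lemma~\ref{lem:str}.

Call a pair bad if $|w(\vb)|>C\ell$ or $\nm{\vb-\vb'}>R$. At most $\tm^3$ of the sets $E_j$ meet $\{|w|\le C\ell\}$. Together with Lemma~\ref{lem:basic}(a), this shows that bad pairs have probability at most $C\tm^{-7}$. We have $\E\nm{w(\vb)\vb}^4\le Cn^2$, and likewise for $\vb'$. By Cauchy--Schwarz, bad pairs thus contribute at most $Cn\tm^{-7/2}$ to the expectation. Every other pair satisfies
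\[
\nm{w(\vb)\vb-w(\vb')\vb'}\le\big(C\ell R+\tm^{-2}\nm{\vb'}\big)\mathbf 1\{\vb\ne\vb'\}.
\]
These pairs contribute at most $C(d\ell^5+n\tm^{-4})$. Since $n\le\tm$, the claim follows.\qed

\subsection{Proof of Fact~\ref{f:w2}}
The angle between $\vz$ and $\vz'$ is at most $Cd$. By Lemma~\ref{lem:basic}(b), applied in a plane containing them, the total variation distance between $\nu_\vz$ and $\nu_{\vz'}$ is at most $Cd$. The function $w(\vu)=|\vu^\T\vx|$ has the law of $|X|$ under both measures. So Fact~\ref{f:coup} controls the terms $|\vb^\T\vx|\vb$.

If $\vb\ne\vb'$, then $\vb^\T\vz>0\ge\vb^\T\vz'$ and $\vb'^\T\vz'>0\ge\vb'^\T\vz$. Hence, whether or not $\vb=\vb'$,
\[
\nm{(\vb^\T\vz)\vb-(\vb'^\T\vz')\vb'}\le|\vb^\T(\vz-\vz')|\,\nm\vb+|\vb'^\T(\vz-\vz')|\,\nm{\vb'} .
\]
By Lemma~\ref{lem:basic}(a), the right side has second moment at most $Cnd^2$.\qed

\subsection{Proof of Fact~\ref{f:tilt}}
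Write $w=w_{\vz_0}(\vb)$, and set
\[
\psi=w\big(\vu^\T\vb-\E[\vu^\T\vb\mid w]\big),\qquad h=\tfrac12\big(\sigma(\psi)-\E[\sigma(\psi)\mid w]\big).
\]
Both $h$ and $\psi$ have conditional mean zero given $w$. So $\vu^\T\vv=\E h\psi=\frac12\E|\psi|$. The bound $\nm\vv\le C$ follows from Cauchy--Schwarz in each direction. It remains to show that $\E|\psi|\ge c$.

Take a unit vector $\ve$ orthogonal to $\vx$ and $\vz_0$ such that $\vu\in{\rm span}\{\vx,\vz_0,\ve\}$. Use the coordinates $(X,Z,Y)=(\vb^\T\vx,\vb^\T\vz_0,\vb^\T\ve)$, omitting $Y$ if $n=2$. By Lemma~\ref{lem:gap}, this change of coordinates and its inverse have bounded norms. So for some constant $s>0$, Lemma~\ref{lem:basic}(b) shows that $(X,Z,Y)$ has density at least $c$ on $[-4s,4s]\times(0,4s]\times[-4s,4s]$. Moreover, translation by at least one of $(s,s,0)$, $(-s,s,0)$ and $(0,0,s)$ changes $\vu^\T\vb$ by at least $c$ in absolute value. Call this translation $\bm d$.

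Let $\mathcal Q=[0,s]\times[2s,3s]\times[0,s]$, reflected in $X$ if $\bm d=(-s,s,0)$. On $\mathcal Q$ we have $w=Z-|X|\ge s$, and translation by $\bm d$ leaves $w$ unchanged. Hence $|\psi(\cdot)|+|\psi(\cdot+\bm d)|\ge cs$ on $\mathcal Q$. Integrating over $\mathcal Q$ gives $\E|\psi|\ge c$.\qed

\section{Proof of Lemma~\ref{lem:local}}\label{sec:local}

We follow the local argument of \cite{rwf}, with Lemma~\ref{lem:alpt} in place of Gaussian concentration. The update is odd in $\vz$, so we may assume that $\vh=\vz-\vx$ has norm at most $\gamma$. Let $A$ be the matrix whose rows are the vectors of the block, let $\hat\Sigma=A^\T A/\tm$, and let $S=\{i:\sigma(\va_i^\T\vz)\ne\sigma(\va_i^\T\vx)\}$. Then
\[
\vz^+-\vx=(\Id-\mu\hat\Sigma)\vh+\frac\mu\tm\sum_{i\in S}\big(\sigma(\va_i^\T\vz)-\sigma(\va_i^\T\vx)\big)y_i\va_i .
\]
For $i\in S$ we have $y_i\le|\va_i^\T\vh|$. So the last term has norm at most $2\mu\nm{A_S}^2\nm\vh/\tm$.

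Apply Lemma~\ref{lem:alpt} to the vectors $\Sigma^{-1/2}\va_i$ with $\varepsilon=1/(4\kappa)$. By Lemma~\ref{lem:basic}(b) and Hoeffding's inequality, we may also assume that at most $C\sqrt\gamma\,\tm$ indices have $y_i\le\sqrt\gamma$. These events do not involve $\vz$, and together they have probability at least $1-\exp(-c\tm^{1/4})$.

On these events $\nm{\hat\Sigma}\le2$, so at most $2\gamma\tm$ indices have $|\va_i^\T\vh|>\sqrt\gamma$. Hence $|S|\le C\sqrt\gamma\,\tm$, and
\[
\frac{2\nm{A_S}^2}\tm\le C\Big(\frac n\tm+\frac1{\sqrt\tm}+\sqrt\gamma\log^2\frac1\gamma\Big)\le\frac1{4\kappa}
\]
once $\gamma$ is a small enough constant. Finally, $\nm{\Id-\mu\hat\Sigma}\le1-\mu/\kappa+\mu/(4\kappa)$. The lemma follows with $\rho=\mu/(2\kappa)$.\qed

\end{document}
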